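# LOW ORDER OR NEARLY EXHAUSTIVE: AN EXACT CRITERION FOR CERTIFYING INDEPENDENT UPGRADES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When $n$ agents are upgraded separately, any of $2^n$ version mixtures may be deployed. Existing low-order certificates for general environments rely on policy changes that are small at every history. We allow arbitrary history-dependent changes and retain only moment bounds $\mathbb E\Lambda^j\le a_1\cdots a_j$ on the total variation $\Lambda$ accumulated during an episode. One series then decides the cost of certification from returns. If $\sum_j(ja_j)^{-1/2}$ diverges, tests of bounded order certify every mixture at each fixed tolerance, with polynomially many episodes and at any horizon. If it converges, then for every $\eta>0$ there is a tolerance at which every adaptive evaluator needs $2^{(1-\eta)n}$ configurations, even with exact values. The same series bounds the polynomial degree and the exponential rate from both sides. Occupancy averages lie on the hard side. Logging one bit per episode makes them sufficient and gives a low-order certificate that is sound with no exposure assumption.

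## 1 INTRODUCTION

An operator whose agents are released separately may end up running any mixture of old and new versions. Anonymous (2027) showed that tests of one or two replacements can certify all these mixtures when each new policy is close to the old one at every history. An update that is small on typical histories and large on a few violates this condition. The same paper gives a three-agent example in which an average bound does not rescue the pairwise remainder. That leaves open whether higher-order tests, or some different design, would succeed.

The answer can turn on a logarithm. Let $\Lambda$ add up the distances between old and new action laws at the histories that an episode actually visits. If its $j$th moment grows like $(j\log^2j)^j$, then at any fixed tolerance, tests that replace a bounded number of agents certify a team of any size. If it may grow like $(j\log^3j)^j$, then at a small fixed tolerance every evaluator needs $2^{.99n}$ configurations. So we ask: *which bounds on accumulated policy change let a few tests stand in for all $2^n$?*

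We answer this for every sequence of moment bounds. Either reweighted low-order tests work at every tolerance, or no method does much better than exhaustive testing as the tolerance decreases. Adaptivity, large test configurations, and noiseless values do not move the boundary.

The criterion also shows which extra information helps. The obstruction comes from rare episodes with large $\Lambda$, whose returns can cancel all evidence of a failure. An evaluator that can recognize these episodes needs no prior bound for soundness, and a first moment suffices for polynomial cost.

## 2 PROBLEM AND THE REALIZED-EXPOSURE MODEL

We use the finite cooperative processes of Anonymous (2027). Agent $i\in[n]$ has fixed history-dependent policies $\pi_i^0$ and $\pi_i^1$. Agents randomize independently given their histories, and the environment sees only their actions. The horizon is finite but arbitrary, and the return is $G\in[0,1]$. When $S$ is the set of upgraded agents, put

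$$F(S)=\mathbb E_SG,\qquad D(S)=F(S)-F(\varnothing).$$

An evaluator chooses configurations, possibly adaptively and at random. An *episode query* gives one independent return, and an *exact query* gives $F(S)$. Cost is the worst-case number of queries. The evaluator is *$\varepsilon$-valid* on a class if two conditions hold throughout that class. It approves with probability at least $2/3$ when every $D(S)\ge0$. It approves with probability at most $1/3$ when some $D(S)<-\varepsilon$.

Let $\delta_{i,t}(h)\in[0,1]$ be the total variation distance between $\pi^0_{i,t}(\cdot\mid h)$ and $\pi^1_{i,t}(\cdot\mid h)$, or any upper bound on it. The *realized exposure* of an episode is

$$\Lambda=\sum_{i,t}\delta_{i,t}(h_{i,t}).$$

A *budget* is a sequence $0<a_1\le a_2\le\cdots\le\infty$ with $a_1<\infty$. The class $\mathcal M(a)$ contains all processes satisfying

$$\mathbb E_S\Lambda^j\le M_j:=a_1\cdots a_j\qquad\text{for all }S\subseteq[n],\ j\ge1. \tag{1}$$

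The product form reflects the log-convexity of moments. Uniform distance bounds $d_i$ over $H$ rounds give the constant budget $a_j=H\sum_id_i$. An occupancy average gives $a=(\rho,\infty,\infty,\dots)$. We call a budget *regular* if $a_j\ge2j$ for all $j$.

A *rollout* from $R$ to $S$ gives each agent in $R\triangle S$ its $S$-version independently with probability $z$. Its expected return $f(z)$ is a polynomial with $f(0)=F(R)$ and $f(1)=F(S)$.

**Lemma 1** (Smoothness of rollouts). *For a regular budget, a process in $\mathcal M(a)$, and any rollout, the function $g(u)=f(\sin^2(u/2))$ satisfies*

$$\sup_{u\in\mathbb R}|g^{(j)}(u)|\le27^j\sqrt{j!\,M_j}\qquad(j\ge1). \tag{2}$$

An episode can be simulated by looking up an agent's version only when a residual flag occurs. The flags depend on the trajectory, but $\Lambda$ controls their number. In the angular coordinate, an imaginary displacement $y$ costs only a factor $\cosh y$ per flag. This cost is quadratic in $y$, which produces the square root in (2). Appendix A contains the proof.

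## 3 WHAT MOMENT BOUNDS DETERMINE

**Theorem 2** (Low order or nearly exhaustive). *Let $a$ be any budget.*

*(i) Suppose $\sum_j(ja_j)^{-1/2}=\infty$. For every $\varepsilon\in(0,1)$ there is an order $k=k(a,\varepsilon)$ with the following property. For all $n\ge2$ and all horizons, some nonadaptive evaluator is $\varepsilon$-valid on $\mathcal M(a)$, tests only configurations of size at most $k$, and uses $n^{O(k)}\varepsilon^{-2}$ episodes.*

*(ii) Suppose $\sum_j(ja_j)^{-1/2}<\infty$. For every $\eta>0$ there is an $\varepsilon>0$ such that, for all large $n$, every evaluator that is $\varepsilon$-valid on $\mathcal M(a)$ needs $2^{(1-\eta)n}$ queries. This holds even with exact queries, one decision round, and known policies.*

The theorem follows from quantitative bounds that use two summaries. For an exposure level $A>0$, put $a_j^A=\max\{a_j,A\}$ and

$$\tau(A)=\prod_j\min\{1,a_j/A\},\qquad \Sigma_k(A)=\sum_{j\le k}\frac1{\sqrt{j\,a_j^A}}. \tag{3}$$

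The first equals $\inf_{j\ge0}M_j/A^j$, the best Markov bound on $\Pr(\Lambda>A)$. It sets the tolerance. The second measures how far $k$ derivatives can be continued along a rollout.

Write $\Delta_TF=\sum_{U\subseteq T}(-1)^{|T\setminus U|}F(U)$. The anchored predictor is $P_kF(S)=\sum_{T\subseteq S,\,|T|\le k}\Delta_TF$. We give each interaction order its own weight.

**Theorem 3** (Reweighted anchored predictor). *Let $a$ be regular and $\Sigma_k(A)\ge500$. There are weights $|c_l|\le e^k$, depending only on $(a,A,k)$, such that every process in $\mathcal M(a)$ and every $S$ satisfy*

$$\Big|F(S)-\sum_{T\subseteq S,\ |T|\le k}c_{|T|}\,\Delta_TF\Big|\le\sqrt{\tau(A)}. \tag{4}$$

Low-order values give the first derivatives of the rollout from $\varnothing$ to $S$. A single Taylor expansion need not be accurate at the target. We instead take a short step, re-expand, and discard the highest derivative. Discarding order $j$ pays for a step proportional to $(ja_j^A)^{-1/2}$ (Appendix B).

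Let $V(r)=\sum_{d\le r}\binom nd$, and let $h_2$ be binary entropy in bits. Recall that $V(rn)\le2^{nh_2(r)}$ for $r\le1/2$.

**Theorem 4** (Exponential regime). *Suppose $\sigma=\Sigma_\infty(A)\le1/40$.*

*(i) If $0<\varepsilon\le\tau(A)/11$, every evaluator that is $\varepsilon$-valid on $\mathcal M(a)$ needs at least*

$$\frac{2^n}{3V(800\sigma^2n)}-1$$

*exact or episode queries.*

*(ii) If $a$ is regular and $\varepsilon\ge8\sqrt{\tau(A)}$, then for all large $n$, $2^{n(1-h_2(10^{-6}\sigma^2))}$ episodes at uniformly random configurations suffice.*

For (i), we construct a process whose value is exactly $1/2$ outside a small Hamming ball and drops at its hidden center. Each episode consults a random sample of agents. A Fourier mode of frequency $\xi$ can be estimated from about $\xi^2/j$ samples, at the price of a factor $e^{-j}$ in amplitude. This tradeoff reproduces the square root of Lemma 1, so the two bounds meet at the same series (Appendices C and D).

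**Corollary 5** (Occupancy averages). *Consider the processes with $\mathbb E_S\sum_t\delta_{i,t}\le q$ for every agent $i$ and every $S$. For $0<\varepsilon\le1/11$, the least number $N$ of exact queries used by an $\varepsilon$-valid evaluator satisfies*

$$\frac{2^n}{3V(8800\,\varepsilon/q)}-1\ \le\ N\ \le\ \frac{n2^n}{V(\varepsilon/q)}+2.$$

The upper bound uses only the transport inequality $|F(S)-F(T)|\le q|S\triangle T|$. Occupancy averages therefore give essentially no more than that inequality. For any fixed $q>0$, however small, exhaustive testing is optimal up to a polynomial factor.

## 4 INFORMATION THAT REMOVES THE ASSUMPTION

Suppose each episode also reports the *overflow bit* $\mathbf 1\{\Lambda>A\}$, for a level $A$ chosen by the evaluator. Action probabilities are not always needed for this. If agents act only when called, we may take $\Lambda$ to be the number of calls. Define the censored value $F^A(S)=\mathbb E_S[G\,\mathbf 1\{\Lambda\le A\}]$.

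**Theorem 6** (Overflow certificate). *For every process, with no bound on its policy changes,*

$$|F^A(S)-P_kF^A(S)|\le r_k:=\frac{2^kA^{k+1}}{(k+1)!}. \tag{5}$$

*Hence $L(S)=P_kF^A(S)-F(\varnothing)-r_k$ satisfies*

$$D(S)-\Pr\nolimits_S(\Lambda>A)-2r_k\ \le\ L(S)\ \le\ D(S). \tag{6}$$

The proof is a backward induction on the unspent part of $A$ (Appendix E). For pairs, the remainder is $\tfrac23A^3$. Thus the cubic remainder, which fails under occupancy averages, holds for the censored return. If an untested mixture overflows often, the bound becomes conservative but stays correct.

## 5 FINITE-SAMPLE EVALUATION AND COST

There are at most $(n+1)^k$ configurations of size at most $k$. Both (4) and $P_k$ amplify errors in their means by at most $e^k\sum_{l\le k}2^l\binom nl\le(9n)^k$. By Hoeffding's inequality,

$$(n+1)^k\left\lceil\frac{(9n)^{2k}}{2\beta^2}\log\frac{2(n+1)^k}{\alpha}\right\rceil \tag{7}$$

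episodes keep the sampling error below $\beta$ at all targets, with probability at least $1-\alpha$. Once all values are known within $\varepsilon/4$, it is $\varepsilon$-valid to approve exactly when every estimated gain is at least $-\varepsilon/2$.

The series also bounds the polynomial degree from below, for every design.

**Theorem 7** (Degree of the polynomial cost). *Let $a$ be regular, $a_k<\infty$, and $\Sigma_k(A)\le1/23$. If $\varepsilon\le\tau(A)/44$ and $n\ge1100\,a_k^A$, every evaluator that uses episode queries and is $\varepsilon$-valid on $\mathcal M(a)$ needs at least $\frac13\big(n/(ea_k^A)\big)^k$ of them.*

Table 1: Optimal episode cost for small fixed $\varepsilon$ and $n\to\infty$, with $\ell=\log(1/\varepsilon)$. Each entry is both an upper and a lower bound (Appendix F).

| Budget $a_j$ | Episodes |
|---|---|
| $\rho+2j$ | $n^{\Theta(\rho+\ell)}$ |
| $2j\log^\gamma(e+j)$, $0<\gamma\le2$ | $n^d$, where $d=\ell\exp\Theta\big((\log\ell)^{\gamma/2}\big)$ |
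| $2j\log^\gamma(e+j)$, $\gamma>2$ | $2^{n(1-h_2(r))}$, where $r=\Theta\big((\log\ell)^{2-\gamma}\big)$ |

**Theorem 8** (Cost with the overflow bit). *Fix $\rho\ge1$ and $0<\varepsilon\le1/8$, and assume only that $\mathbb E_S\Lambda\le\rho$ for all $S$. With the overflow bit, the optimal number of episodes is $n^{\Theta(\rho/\varepsilon)}$ as $n\to\infty$. The evaluator attaining this keeps its false-approval guarantee when the assumption fails. The lower bound holds even if $\Lambda$ itself is reported.*

Without the bit, Theorem 4 makes the same problem exponential once $\varepsilon\le1/11$ and $\rho/\varepsilon$ exceeds an absolute constant.

## 6 CONNECTIONS TO PRIOR WORK

Anonymous (2027) introduced this certification problem, the residual-flag coupling, and the recording processes that we adapt. That paper proves sharp anchored remainders under uniform distance bounds, including a coarse bound of the form (5). Its query lower bound concerns unrestricted policies. Its discussion of dependent activations requires an active set that does not depend on the deployed versions. Our upper bounds drop that requirement, and our lower bounds cover every design under a given budget. Balachandran (2026) uses disagreement rates to certify a single model update.

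Cortez et al. (2022) extrapolate along randomized rollouts when interactions have bounded order. Van Doornmalen et al. (2026) determine the cost of uniformly learning low-degree Boolean polynomials. Our value tables can have full degree. Hidden-direction lower bounds with the form of Theorem 7 appear in polynomial bandits (Huang et al., 2021). Discarding extreme episodes to obtain a one-sided bound is familiar from clipped importance sampling (Bottou et al., 2013).

Our hard processes are built from Bernoulli factories (Keane & O'Brien, 1994). Nacu & Peres (2005) match exponential running-time tails with analyticity, and our use of a complex coin bias follows their work. Holtz et al. (2011) and Taylor (2026) match power tails with finite smoothness, where a square-root relation between resolution and running time already appears. The boundary in Theorem 2 lies between these two regimes.

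Several tools are classical. The continuation step is Bang's (1953) proof of the Denjoy–Carleman theorem, as presented by Nazarov et al. (2002). We also use bumps formed by convolving intervals (Hörmander, 1983, §1.3) and Poisson product estimators (Beskos et al., 2006). The new parts are the derivative bound for trajectory-dependent exposure, a construction that meets the same moment budget, and the resulting criterion and costs.

## 7 LIMITATIONS AND CONCLUSION

The criterion in Theorem 2 is exact, but it concerns all tolerances. A convergent budget can still permit low-order tests at a coarse tolerance. The quantitative bounds match only up to constants in $\Sigma_k$ and a square root in the tolerance. Their constants are large, and we report no experiments.

Cost counts queries. We do not make the minimization of the predictor over targets efficient. The lower bounds do not cover evaluators that see full trajectories or control the simulator's randomness.

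With returns alone, moment bounds must hold under every mixture, and no finite number of them gives polynomial cost at all tolerances. Such bounds are hard to verify. An operator who can log the overflow bit obtains a sound certificate without them.

## AI USE STATEMENT

An AI system produced this paper, including its proofs. The proofs have not been machine-checked.

## REFERENCES

Anonymous. Better agents, worse teams: When low-order tests certify independent upgrades. Under review at ICLR, 2027.

V. B. Balachandran. Pay only for disagreement: Certified no-regression verdicts for model updates with matching label-complexity bounds. arXiv:2609.17560, 2026.

T. Bang. The theory of metric spaces applied to infinitely differentiable functions. *Mathematica Scandinavica*, 1:137–152, 1953.

A. Beskos, O. Papaspiliopoulos, G. O. Roberts, and P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *Journal of the Royal Statistical Society B*, 68(3), 2006.

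L. Bottou et al. Counterfactual reasoning and learning systems: The example of computational advertising. *Journal of Machine Learning Research*, 14, 2013.

M. Cortez, M. Eichhorn, and C. L. Yu. Staggered rollout designs enable causal inference under interference without network knowledge. In *NeurIPS*, 2022.

O. Holtz, F. Nazarov, and Y. Peres. New coins from old, smoothly. *Constructive Approximation*, 33, 2011.

L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

B. Huang, K. Huang, S. Kakade, J. D. Lee, Q. Lei, R. Wang, and J. Yang. Optimal gradient-based algorithms for non-concave bandit optimization. In *NeurIPS*, 2021.

M. S. Keane and G. L. O'Brien. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 4(2), 1994.

Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Annals of Applied Probability*, 15(1A):93–115, 2005.

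F. Nazarov, M. Sodin, and A. Volberg. Lower bounds for quasianalytic functions, I. How to control smooth functions? arXiv:math/0208233, 2002.

J. Taylor. Dice enterprises and polynomial approximation: uniform query tails. arXiv:2610.38964, 2026.

J. van Doornmalen, M. Molina, V. Verdugo, and J. Verschae. Tight $L_\infty$ sample complexity for low-degree and sparse Boolean polynomials. arXiv:2606.17319, 2026.

## A FULL PROOF OF ROLLOUT SMOOTHNESS

### A.1 Executions

Process the decisions round by round, in a fixed order of agents. At a decision with bound $\delta$, the pointwise minimum of the two action laws has mass at least $1-\delta$. The laws can therefore be written as $(1-\delta)\kappa+\delta\kappa^0$ and $(1-\delta)\kappa+\delta\kappa^1$, for probability laws $\kappa,\kappa^0,\kappa^1$.

Raise a flag with probability $\delta$. Without a flag, draw the action from $\kappa$. With a flag, look up the agent's version $v$ and draw from $\kappa^v$. In a rollout, the version of an agent in $R\triangle S$ can be drawn at its first flag, because it has not been used earlier.

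An *execution* $\omega$ records the trajectory, return, flags, and versions drawn. Let $J$ be its number of flags. Its probability is

$$\Pr\nolimits_z(\omega)=c_\omega z^{x_\omega}(1-z)^{y_\omega},\qquad x_\omega+y_\omega\le J, \tag{8}$$

where $c_\omega\ge0$ does not depend on $z$.

Each $\delta$ is determined by the past. For $w\ge1$, its flag indicator $I$ has $\mathbb E[w^I\mid\text{past}]=1+(w-1)\delta\le e^{(w-1)\delta}$. Iterating gives

$$\mathbb E_z\big[w^Je^{-(w-1)\Lambda}\big]\le1\qquad(0\le z\le1). \tag{9}$$

### A.2 Complex rollout probabilities

For an event $E\subseteq\{\Lambda\le L\}$, define the entire function

$$g_E(\zeta)=\sum_{\omega\in E}G(\omega)\,c_\omega z^{x_\omega}(1-z)^{y_\omega},\qquad z=\sin^2(\zeta/2).$$

Put $w=|z|+|1-z|=\cosh(\operatorname{Im}\zeta)$ and $\theta=|z|/w\in[0,1]$. By (8), Hölder's inequality, and (9) applied to $w^4$,

$$|g_E(\zeta)|\le\mathbb E_\theta[w^J\mathbf 1_E]\le\Pr\nolimits_\theta(E)^{3/4}\exp\big((w^4-1)L/4\big).$$

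For $|y|\le1$ we have $\cosh^4y-1\le(\cosh^41-1)y^2\le4.8y^2$. Hence

$$|g_E(\zeta)|\le\sup_\theta\Pr\nolimits_\theta(E)^{3/4}\exp\big(1.2L(\operatorname{Im}\zeta)^2\big)\qquad(|\operatorname{Im}\zeta|\le1). \tag{10}$$

### A.3 Summing over exposure levels

Fix $j$ with $M_j<\infty$, and let $m=M_j^{1/j}$. Regularity gives $m\ge2j/e$. Put $L_r=16^{r+1}m$, $E_0=\{\Lambda\le L_0\}$, and $E_r=\{L_{r-1}<\Lambda\le L_r\}$ for $r\ge1$.

A rollout is a mixture of configurations, so (1) gives $\Pr_\theta(E_r)\le16^{-rj}$. Apply Cauchy's estimate and (10) on the circle of radius $\sqrt{j/L_r}\le1$ around a real $u$:

$$|g_{E_r}^{(j)}(u)|\le j!\,(L_r/j)^{j/2}e^{1.2j}8^{-rj}\le\sqrt{j!\,M_j}\,(4e^{1.2})^j\,2^{-rj}.$$

Now $g=\sum_rg_{E_r}$, $\sum_r2^{-rj}\le2$, and $8e^{1.2}<27$. This proves Lemma 1. □

## B CONTINUATION AND THE UPPER BOUNDS

Let $a$ be regular. Write $\tau=\tau(A)$, $s=\max\{1,\#\{j:a_j<A\}\}$, and

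$$B_j=27^j\sqrt{j!\,a_1^A\cdots a_j^A},\qquad B_0=1.$$

Then $a_1^A=\cdots=a_s^A$. Lemma 1 gives $|g^{(j)}|\le\sqrt\tau B_j$ for $j\ge s$.

**Lemma 9** (Continuation). *Let $k\ge s$, $a_k<\infty$, and $|v|\le\Sigma_k(A)/150$. There are reals $\lambda_0,\dots,\lambda_{k-1}$, depending only on $(a,A,k,v)$, such that every $g$ in Lemma 1 and every real $u$ satisfy*

$$\Big|g(u+v)-\sum_{i<k}\lambda_ig^{(i)}(u)\Big|\le\sqrt\tau,\qquad\sum_{i<k}|\lambda_i|B_ie^{i-k}\le1.$$

*Proof.* We have $\Sigma_s(A)\le2\sqrt{s/a_s^A}$ and $54e<150$. So we can write $v=v_k+\cdots+v_s$ with

$$|v_j|\le\frac1{27e\sqrt{ja_j^A}}\quad(j>s),\qquad|v_s|\le\frac{\sqrt{s/a_s^A}}{27e}.$$

Put $u_k=u$ and $u_{j-1}=u_j+v_j$. Let $p_k$ be the Taylor polynomial of $g$ at $u_k$ of degree $k-1$. For $j>s$, let $p_{j-1}$ be the Taylor polynomial of $p_j$ at $u_{j-1}$ of degree $j-2$. The output $p_s(u+v)$ is linear in the initial derivatives, and this defines the $\lambda_i$.

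We show by downward induction on $j\ge s$ that

$$|(g-p_j)^{(i)}(u_j)|\le\sqrt\tau B_ie^{i-j}\qquad(0\le i<j). \tag{11}$$

At $j=k$ the left side is zero. Assume (11) for some $j$. Since $(g-p_j)^{(j)}=g^{(j)}$, Taylor's theorem gives

$$|(g-p_j)^{(i)}(u_{j-1})|\le\sqrt\tau\,e^{i-j}\sum_{l=0}^{j-i}B_{i+l}\frac{(e|v_j|)^l}{l!}. \tag{12}$$

For $j>s$, use $B_{i+l}\le B_i\big(27\sqrt{ja_j^A}\big)^l$. The sum is then at most $eB_i$. Truncating $p_j$ preserves its derivatives of order below $j-1$ at $u_{j-1}$, so (11) holds for $j-1$.

For $j=s$ and $i=0$, Cauchy–Schwarz bounds the sum in (12) by

$$\sum_{l\le s}\sqrt{s^l/l!}\le\sqrt{(s+1)e^s}\le e^s.$$

This proves the error bound.

For the second claim, repeat the argument with $g=0$ and with $1$ in place of $\sqrt\tau$. Start from the polynomial with $p_k^{(i)}(u)=\operatorname{sign}(\lambda_i)B_ie^{i-k}$, which satisfies (11). Its output is $\sum_i|\lambda_i|B_ie^{i-k}$, and the argument bounds this by one. □

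*Proof of Theorem 3.* Remove indices with $a_j=\infty$ by decreasing $k$. This leaves $\Sigma_k(A)$ unchanged. Regularity gives $\Sigma_s(A)\le\sqrt2$, so $k>s$. Apply Lemma 9 with $u=0$ and $v=\pi$ to the rollout from $\varnothing$ to $S$. Möbius inversion gives

$$g(u)=\sum_{T\subseteq S}\sin^{2|T|}(u/2)\,\Delta_TF,\qquad g(\pi)=F(S).$$

Thus (4) holds with $c_l=\sum_{i<k}\lambda_i\,\partial_u^i\sin^{2l}(u/2)\big|_{u=0}$. The derivative vanishes for $i<2l$, so $c_l=0$ when $2l\ge k$.

The function $\sin^{2l}(u/2)$ is a trigonometric polynomial of degree $l$ whose coefficients have absolute sum one. For $i\ge2l$, its $i$th derivative is therefore at most $l^i\le e^ii!\le e^iB_i$. The second claim of Lemma 9 gives $|c_l|\le e^k$. □

*Proof of Theorem 2(i).* Replacing $a_j$ by $\max\{a_j,2j\}$ enlarges the class. It also preserves divergence: by Cauchy condensation, the new series diverges together with $\sum_r\min\{\sqrt{2^r/a_{2^r}},2^{-1/2}\}$. So assume that $a$ is regular.

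Since $\tau(A)\le a_1/A$, we can choose $A$ with $\sqrt{\tau(A)}\le\varepsilon/8$. Passing to $a^A$ changes finitely many terms, so some $k$ has $\Sigma_k(A)\ge500$. Theorem 3 and (7), with $\beta=\varepsilon/8$ and $\alpha=1/3$, estimate all values within $\varepsilon/4$. □

*Proof of Theorem 4(ii).* Choose $k\ge s$ with $a_k<\infty$ and $\Sigma_k(A)\ge\sigma/2$. Put $u=\sigma/300$ and $\theta=\sin^2(u/2)$. Apply Lemma 9 with $v=-u$ to the rollout from $S$ to its complement. Then $F(S)$ is within $\sqrt\tau$ of

$$\sum_TF(T)\,\theta^d(1-\theta)^{n-d}Q(d),\qquad d=|S\triangle T|.$$

The factor $Q$ comes from fewer than $k$ differentiations of the weights. Hence $|Q(d)|\le Cn^k$, with $C$ independent of $n$.

By Chernoff's bound, the terms with $d<\theta n/2$ contribute at most $Cn^ke^{-\theta n/8}$. For the other terms,

$$2^n\theta^d(1-\theta)^{n-d}\le\Gamma:=2^{n(1-h_2(\theta/2)-\kappa)},$$

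where $\kappa>0$ is the binary relative entropy of $\theta/2$ from $\theta$, in bits.

Draw $T$ uniformly and observe one return $G$. The variable $2^n\theta^d(1-\theta)^{n-d}Q(d)\mathbf 1\{d\ge\theta n/2\}G$ is unbiased for the truncated sum. It is bounded by $Cn^k\Gamma$, and its second moment is at most $C^2n^{2k}\Gamma$. Average it over $\lfloor2^{\kappa n}\Gamma\rfloor$ episodes.

Bernstein's inequality bounds the probability of a deviation above $\sqrt\tau/2$ by $2\exp(-\Omega(2^{\kappa n}n^{-2k}))$. The same episodes serve every $S$. For large $n$, a union bound therefore gives all values within $2\sqrt\tau$ with probability at least $2/3$. Finally, $\theta/2\ge10^{-6}\sigma^2$. □

## C HIDDEN FAILURES WITHIN A MOMENT BUDGET

A *sampler* first draws auxiliary randomness and a count $K$. It then reads $K$ independent signs with mean $t\in[-1,1]$ and outputs $Z\in\mathbb C$ with $|Z|\le1$. The function $\phi(t)=\mathbb E_tZ$ is *affordable for $a$* if $\mathbb EK^l\le M_l$ for all $l$. In C.1 and C.2, $a$ is regular and $b_i=\sqrt{ia_i/2}\ge i$.

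### C.1 The price of one frequency

Define $W(\xi)=e\prod_{i:\,b_i\le|\xi|}(e\xi/b_i)^2$. It is at least $e$ and is nondecreasing in $|\xi|$.

**Lemma 10** (Affordable spectra). *If a complex measure $\mu$ satisfies $\int W\,d|\mu|\le1$, then $\int e^{\mathrm i\xi t}\,d\mu(\xi)$ is affordable.*

*Proof.* It suffices to treat $e^{\mathrm i\xi t}/W(\xi)$ for a fixed $\xi$. We can then draw $\xi$ from the subprobability measure $W\,d|\mu|$ and multiply the output by the phase of $\mu$. On the remaining probability, set $K=Z=0$.

Let $j$ be the least index with $b_j>|\xi|$, and put $L=\max\{\xi^2/j,\,j\}$. Then $|\xi|\le L\le a_j/2$. Let $\varphi=\arcsin(\xi/L)$. Draw $K\sim\mathrm{Poisson}(L)$ and read signs $Y_1,\dots,Y_K$. Then

$$\mathbb E_t\,e^{\mathrm i\varphi(Y_1+\cdots+Y_K)}=e^{-\gamma}e^{\mathrm i\xi t},\qquad\gamma=L(1-\cos\varphi)\le\xi^2/L\le j.$$

Run this procedure with probability $e^\gamma/W(\xi)$, and otherwise set $K=Z=0$. The mean is as required. The running probability is at most $1/\Pi$, where

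$$\Pi=e^{j-1}\prod_{i<j}(\xi/b_i)^2\ge1.$$

It remains to bound the $l$th Poisson moment by $\Pi M_l$. That moment is the sum of $L^{\#\text{blocks}}$ over partitions of $[l]$. It is at most the sum of $L^{\#\text{cycles}}$ over permutations, which equals $\prod_{i\le l}(L+i-1)$.

For $i\ge j$, regularity and $L\le a_j/2$ give $L+i-1\le a_i$. For $i<j$, we have $i\le L$ and $i\le b_i\le|\xi|$, so

$$\frac{L+i-1}{a_i}\le\frac{iL}{b_i^2}\le\frac ji\Big(\frac\xi{b_i}\Big)^2.$$

These last bounds are all at least one. Their product over $i<j$ is at most $\Pi$, because $j^{j-1}/(j-1)!\le e^{j-1}$. □

### C.2 Flat profiles

**Lemma 11** (Affordable bumps). *Let $1\le k\le\infty$ and $\sum_{i\le k}(ia_i)^{-1/2}\le1/23$.*

*(i) If $k=\infty$, some affordable $\phi$ has $\phi(1)=1/(2e)$ and vanishes on $[-1,0]$.*

*(ii) If $k<\infty$ and $a_k<\infty$, some affordable $\phi$ has $\operatorname{Re}\phi(1)\ge1/(4e)$ and $|\phi(t)|\le e^{-1}\min\{1,(b_k|t|)^k/k!\}$.*

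*Proof.* Write $\operatorname{sinc}x=(\sin x)/x$ and set

$$\Phi(\xi)=\prod_{i\le k}\operatorname{sinc}^2(4\xi/b_i).$$

This is the characteristic function of a sum of independent uniform variables, two on each interval $[-4/b_i,4/b_i]$. The sum has a continuous density $p$, because $\Phi$ is integrable. The density is log-concave, because convolutions and weak limits preserve log-concavity. Hence $p(x)^2\ge p(0)p(2x)$, and Plancherel's identity gives

$$\int\Phi^2=2\pi\int p^2\ge\pi p(0)=\tfrac12\int\Phi.$$

Let $\nu$ be the probability measure with density proportional to $\Phi^2$. For any function $U\ge0$, it follows that

$$U\Phi\le e\quad\Longrightarrow\quad\int U\,d\nu\le2e. \tag{13}$$

The Fourier transform of $\nu$ is proportional to $p*p$. It is supported within distance $16\sum_{i\le k}1/b_i\le16\sqrt2/23<1$ of zero. Put $d\mu=e^{-\mathrm i\xi}\,d\nu/(2e)$. Then $\int e^{\mathrm i\xi t}d\mu$ equals $1/(2e)$ at $t=1$ and vanishes on a neighborhood of $[-1,0]$.

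(i) The bound $\operatorname{sinc}^2x\le x^{-2}$ gives $W\Phi\le e$. Apply (13) and Lemma 10.

(ii) Write $b=b_k$. We move the spectrum into $[-b,b]$ while preserving its moments through order $k$. Let $\ell_0,\dots,\ell_k$ be the Lagrange polynomials for the nodes $\xi_r=b\cos(r\pi/k)$. For real $|\xi|>b$, their values alternate in sign. With $T_k$ the Chebyshev polynomial, this gives

$$\sum_r|\ell_r(\xi)|=|T_k(\xi/b)|\le(2|\xi|/b)^k.$$

Let $\tilde\mu$ be the restriction of $\mu$ to $[-b,b]$, plus an atom of mass $\int_{|\xi|>b}\ell_r\,d\mu$ at each $\xi_r$.

Define $U=W$ on $[-b,b]$, and $U(\xi)=W(b)(2|\xi|/b)^k$ elsewhere. Inside the interval, only indices $i\le k$ occur in $W$, so $U\Phi\le e$ as before. Outside it,

$$U(\xi)\Phi(\xi)\le e\,(e/4)^{2k}(b/|\xi|)^{2k}(2|\xi|/b)^k\le e.$$

By (13), the atoms are well defined and $\int W\,d|\tilde\mu|\le1$. Thus $\phi(t)=\int e^{\mathrm i\xi t}d\tilde\mu$ is affordable, and $\tilde\mu$ has total variation at most $1/e$.

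The moments of $\mu$ through order $k$ exist by the same bound. They vanish because its transform vanishes near zero. Interpolation preserves them, so Taylor's theorem gives the stated bound on $|\phi(t)|$.

Finally, $W(b)\ge e^{2k+1}$, so (13) gives $\int_{|\xi|>b}(2|\xi|/b)^k\,d\nu\le2e^{-2k}$. In particular, $\nu(|\xi|>b)\le e^{-2k}$. Adding the atoms and removing the tail therefore change the value at $t=1$ by at most $3e^{-2k}/(2e)<1/(4e)$. □

### C.3 Realization by a one-round process

Fix an integer $m\ge1$, a hidden set $S^*$, and a function $\phi$ affordable for the budget $a^A/m$. With probability $\tau=\tau(A)$, run its sampler, and otherwise set $K=Z=0$. Produce each sign by drawing $m$ agents uniformly with replacement. The sign is $+1$ exactly when all $m$ agents have the versions specified by $S^*$.

Let $C$ be the set of agents drawn. Its law is permutation invariant and depends on neither $S$ nor $S^*$. Let $u_{C,T}$ be the conditional mean of $(1-\operatorname{Re}Z)/2$ given $C$, when the upgraded agents in $C$ are $T$.

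The environment draws $C$ and tells each agent whether it belongs. Members announce their version, and the others play a neutral action. The return is Bernoulli with mean $u_{C,S\cap C}$. This process is finite and has $\Lambda=|C|\le mK$. It lies in $\mathcal M(a)$, because $\tau a_1^A\cdots a_l^A\le M_l$. Its values are

$$F(S)=\frac12-\frac\tau2\operatorname{Re}\phi\Big(2\big(1-|S\triangle S^*|/n\big)^m-1\Big). \tag{14}$$

The *null process* has the same policies and the same law of $C$, with every $u_{C,T}=1/2$.

## D QUERY LOWER BOUNDS

*Proof of Theorem 4(i).* Take $m=\lfloor(23\sigma)^{-2}\rfloor\ge1/(1058\sigma^2)$. The budget $a'=a^A/m$ satisfies $\sum_j(ja_j')^{-1/2}\le1/23$. It is regular, because this sum is at least $\sqrt{j/a_j'}$ for every $j$.

Use Lemma 11(i) in (14). Then $F(S)=1/2$ whenever $|S\triangle S^*|\ge n(\log2)/m$. In particular, this holds outside the ball of radius $r=800\sigma^2n$ around $S^*$. At the center, $F(S^*)=1/2-\tau/(4e)<1/2-\varepsilon$.

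Run an evaluator with $N$ exact queries on the null process, and draw $S^*$ uniformly and independently. With probability at least $1-(N+1)V(r)/2^n$, the ball contains neither $\varnothing$ nor any query. On that event, $D(S^*)<-\varepsilon$ in the hidden process, and the same random seed gives the same run there. Validity therefore requires

$$\frac23-\frac{(N+1)V(r)}{2^n}\le\frac13.$$

Exact values can simulate the Bernoulli returns, so the bound also covers episode queries. □

*Proof of Theorem 2(ii).* Dominated convergence gives $\Sigma_\infty(A)\to0$ as $A\to\infty$. Also $\tau(A)>0$, since $a_j\to\infty$. Choose $A$ so that $\sigma\le1/40$ and $h_2(800\sigma^2)<\eta$. Apply Theorem 4(i) with $\varepsilon=\tau(A)/11$. □

*Proof of Corollary 5.* Take $a=(nq,\infty,\dots)$ and $A=nq/(11\varepsilon)$. Then $\tau=11\varepsilon$ and $800\sigma^2n=8800\,\varepsilon/q$. If $\sigma>1/40$, this radius exceeds $n/2$ and the lower bound is trivial. Otherwise use the proof of Theorem 4(i). Its processes give each agent expected exposure at most $q$, by permutation invariance.

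For the upper bound, executions under $S$ and $T$ agree until an agent in $S\triangle T$ is flagged. The expected number of such flags is at most $q|S\triangle T|$, which proves the transport inequality. A random set of $\lceil n2^n/V(\varepsilon/q)\rceil$ configurations fails to cover the cube at radius $\varepsilon/q$ with probability at most $2^ne^{-n}<1$. Query one such cover and the baseline, and approve exactly when no queried gain is negative. □

**Lemma 12** (Hidden alternatives). *Suppose a class contains a null process with constant $F$ and a family of alternatives, at least $5/6$ of which have a gain below $-\varepsilon$. Suppose that at each configuration, the relative entropy of one null observation from one alternative observation has family average at most $\gamma$. Then every $\varepsilon$-valid evaluator needs at least $1/(18\gamma)$ episodes.*

*Proof.* In the chain rule, the query counts are taken under the null, so they do not depend on the alternative. The average relative entropy of $N$-episode transcripts is thus at most $N\gamma$. By Pinsker's and Jensen's inequalities, the average approval probability over alternatives is at least $2/3-\sqrt{N\gamma/2}$. Validity bounds it by $1/3+1/6$. □

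*Proof of Theorem 7.* Use Lemma 11(ii) for $a^A$ in (14), with $m=1$ and $S^*$ uniform. For fixed $S$, the argument $t=1-2|S\triangle S^*|/n$ is a mean of $n$ fair signs. Hence $\mathbb Et^{2k}\le(2k-1)!!/n^k\le2^kk!/n^k$. Since $b_k^2=ka_k^A/2$,

$$\mathbb E|\phi(t)|^2\le\frac{(ka_k^A)^k}{e^2\,k!\,n^k}\le\gamma:=e^{-2}\big(ea_k^A/n\big)^k.$$

At $S=\varnothing$, Markov's inequality gives $|\phi(t)|\le1/(8e)$ except with probability $64e^2\gamma\le1/6$. When this bound holds, $D(S^*)\le-\tau/(16e)<-\varepsilon$.

The relative entropy of $\mathrm{Bernoulli}(1/2)$ from $\mathrm{Bernoulli}(1/2-x)$ is $-\frac12\log(1-4x^2)$. This is at most $4x^2$ for $|x|\le1/4$, and here $4x^2\le|\phi(t)|^2\le e^{-2}$. Apply Lemma 12 and use $e^2/18>1/3$. □

## E FULL PROOF OF THE OVERFLOW CERTIFICATE

*Proof of Theorem 6.* Consider the executions of the rollout from $\varnothing$ to $S$. Take a partial execution that has spent exposure $A-b$, with $b\ge0$. Let $f(z)$ be the expected censored return of its continuation. We prove by backward induction that

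$$|f^{(l)}(z)|\le2^{l-1}b^l\qquad(l\ge1,\ 0\le z\le1). \tag{15}$$

At the end of an episode, $f$ is constant. An environment move takes a convex combination that does not depend on $z$, and so preserves (15).

Now consider a decision with bound $\delta$. If $\delta>b$, every continuation overflows and $f=0$. If $\delta\le b$ and the agent's version is already fixed, then $f$ is again a fixed convex combination of continuations, now with allowance $b-\delta$. In the remaining case,

$$f=(1-\delta)f_*+\delta\big(zf_1+(1-z)f_0\big).$$

Here $f_*,f_0,f_1$ correspond to no flag, an old version, and a new version. They take values in $[0,1]$ and satisfy (15) with $b-\delta$. Hence $|(f_1-f_0)^{(l-1)}|\le2^{l-1}(b-\delta)^{l-1}$, including when $l=1$. Leibniz's rule gives

$$|f^{(l)}|\le2^{l-1}\big[(b-\delta)^l+l\delta(b-\delta)^{l-1}\big]\le2^{l-1}b^l.$$

At the start, $b=A$ and $f(z)=\sum_{T\subseteq S}z^{|T|}\Delta_TF^A$. Taylor's theorem at zero gives (5). Then (6) follows from $0\le F(S)-F^A(S)\le\Pr_S(\Lambda>A)$. □

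*Proof of Theorem 8.* Take $A=4\rho/\varepsilon$ and $k=\lceil4eA\rceil$, so that $r_k\le2^{-k-2}\le\varepsilon/8$. By (7), $n^{O(k)}$ episodes estimate every $L(S)$ within $\varepsilon/4$, with probability at least $2/3$. Approve exactly when all estimates are at least $-3\varepsilon/4$.

Suppose the estimates are accurate. Approval then implies $D(S)\ge L(S)\ge-\varepsilon$ for all $S$, in any process. If the moment bound holds and every $D(S)\ge0$, then (6) and Markov's inequality give $L(S)\ge-\varepsilon/2$. So the evaluator approves.

For the lower bound, put $k=\lfloor\rho/(8\varepsilon)\rfloor\ge1$. With probability $8\varepsilon$, consult $k$ distinct random agents, and let $Z$ be the product of their agreement signs with $S^*$. Otherwise consult nobody and let $Z=0$. The return is Bernoulli with mean $1/2-Z/4$. The null process makes the same consultations and returns a fair coin. Both have $\mathbb E\Lambda\le\rho$ and the same law of $\Lambda$.

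Let $\chi(S)=\mathbb E_S[Z\mid\Lambda=k]$. Then $F=1/2-2\varepsilon\chi$ and $\chi(S^*)=1$. For uniform $S^*$, orthogonality of parities gives $\mathbb E\chi(S)^2=1/\binom nk$. If $\binom nk\ge24$, at least $5/6$ of the alternatives have $|\chi(\varnothing)|<1/2$, and hence $D(S^*)<-\varepsilon$.

The relative entropy of one observation $(\Lambda,G)$ is at most $\chi(S)^2/4$. Lemma 12 therefore requires $\frac29\binom nk=n^{\Omega(\rho/\varepsilon)}$ episodes. □

## F THE BUDGETS IN TABLE 1

The upper bounds use a level with $\tau(A)\le\varepsilon^2/64$. The lower bounds use one with $\tau(A)\ge44\varepsilon$.

Let $a_j=\rho+2j$ with $\rho\ge0$. For integers $s\ge1$, we have $\tau(a_s)\ge s!/s^s\ge e^{-s}$ and $\tau(ea_s)\le e^{-s}$. Both levels can therefore be taken of order $\rho+\ell$. For $A\ge\rho$,

$$\sum_{A\le j\le k}\frac1{\sqrt3\,j}\le\Sigma_k(A)\le2\sqrt{k/A}.$$

Theorems 3 and 7 then both apply with $k=\Theta(A)$.

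Let $a_j=2j\log^\gamma(e+j)$. For $j\le s$, we have $(j/s)^{1+\gamma}\le a_j/a_s\le j/s$. So $\log(1/\tau(a_s))=\Theta(s)$, and both levels have the form $a_s$ with $s=\Theta(\ell)$. Integral comparison gives, uniformly in $k\ge s$,

$$\Sigma_k(a_s)=\frac1{\sqrt2}\int_{\log s}^{\log k}x^{-\gamma/2}\,dx+O\big((\log s)^{-\gamma/2}\big).$$

For $0<\gamma\le2$, this reaches any fixed positive constant when $\log(k/s)=\Theta((\log s)^{\gamma/2})$. Theorems 3 and 7 give the second row. For $\gamma>2$, it gives $\sigma^2=\Theta((\log s)^{2-\gamma})$, and Theorem 4 gives the third row.
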